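\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{Kolmogorov--Arnold Networks:\\
Curse of Dimensionality by Polynomial Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spline Kolmogorov--Arnold networks (KANs) of any depth need exponentially many
coefficients in the input dimension to approximate a Sobolev ball to a fixed
small accuracy. Ni, Guo, Luo, Wu and Huang proved this by converting a KAN
into a multilayer perceptron and invoking two VC-dimension theorems. We give a
short direct proof that uses only calculus and linear algebra. A single
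explicit polynomial vanishes at every parameter vector where the network
changes the label of a test point, and Lagrange interpolation bounds the
number of regions that this polynomial can separate. It follows that accuracy
$\epsilon$ on the $d$-variate ball of smoothness $n$ requires at least
$\frac17(\epsilon_0/\epsilon)^{d/(2n)}$ spline coefficients, where
$\epsilon_0$ depends only on $n$. This one inequality implies every part of
the original theorem. It also doubles the exponent for the coefficient count
at unrestricted depth, and its constant does not depend on the spline degree.
\end{abstract}

\section{Introduction}

A Kolmogorov--Arnold network (KAN) carries a trainable spline on each edge,
whereas a multilayer perceptron (MLP) applies a fixed activation at each node.
\citet{liu2024kan} showed that KANs approximate compositions of smooth
univariate functions and sums with an exponent that does not involve the input
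dimension. This raised the question of whether KANs avoid the curse of
dimensionality (CoD) on broader classes.

\citet[Theorem~1]{ni2026kan} answer in the negative for Sobolev balls. They
rewrite a spline-KAN as a dense $\operatorname{ReLU}^k$-MLP and count its
weights. They then apply two Vapnik--Chervonenkis (VC)-dimension theorems, one
for unrestricted depth and one for polylogarithmic depth. Most of the work lies
in these two cited theorems, which in turn rest on sign-pattern bounds from
real algebraic geometry.

We show that the MLP, both VC-dimension theorems, and the algebraic geometry
can all be dropped. \textit{First}, at a fixed input, the output of a KAN is a
continuous function of the parameters that always agrees with one of finitely
many polynomials. Each nonzero level set therefore lies in the zero set of one
explicit product (Lemma~\ref{lem:poly}). \textit{Second}, a crude bound on the
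number of regions cut out by a polynomial is enough, and it follows by writing
down linearly independent interpolation polynomials (Lemma~\ref{lem:regions}).
\textit{Third}, the resulting inequality is strong enough that polylogarithmic
depth needs no argument of its own.

This paper contributes (i) a self-contained proof of the full theorem of
\citet{ni2026kan}, which quotes nothing beyond the basic smoothness of
B-splines; and (ii) from the same proof, the exponent $d/(2n)$ in place of
$d/(4n)$ for the coefficient count, with an absolute constant
(Theorem~\ref{thm:cod}).

\section{Related Work}

\subsection{Approximation bounds for KANs}

\citet[Theorems~3.2 and~3.3]{wang2024expressiveness} convert between
spline-KANs and $\operatorname{ReLU}^k$-MLPs. Their Corollary~3.4 gives the
Sobolev rate $O(P^{-2n/d})$ for deep narrow KANs with $P$ parameters.
\citet{kratsios2025besov} obtain Besov rates and a pseudodimension bound for
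residual KANs. \citet{hu2025dynamics} prove a H\"older-class lower bound for
two-layer KANs by quoting a VC-dimension theorem.

The closest work is \citet{ni2026kan}, which treats arbitrary depth. Following
\citet[Theorem~4]{yarotsky2017error}, they encode binary labels by disjoint
smooth bumps. We keep this step, including their product bump and their
threshold $\epsilon_0$. Table~\ref{tab:compare} shows what replaces the other
steps.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, apart from the shared bumps.}
\label{tab:compare}
\begin{tabular}{@{}p{0.53\linewidth}p{0.41\linewidth}@{}}
\toprule
\citet{ni2026kan} & This paper\\
\midrule
Construction of a dense MLP and count of its weights
 & Only the edge identity~\eqref{eq:edge}\\
Quadratic VC-dimension theorem (cited)
 & One product of polynomials (Lemma~\ref{lem:poly})\\
Sign-pattern bound underlying that theorem
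 & Interpolation (Lemma~\ref{lem:regions})\\
Depth-dependent VC-dimension theorem (cited)
 & Not needed\\
Asymptotic inversion of $W\ln(2W)$
 & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Capacity bounds and region counts}

\citet{warren1968lower} bounds the number of sign patterns of real polynomials
and uses this to prove approximation lower bounds. \citet{goldberg1995bounding}
derive VC-dimension bounds from it by listing the polynomials tested along all
branches of a computation. \citet{bartlett1998vc} refine the count layer by
layer; see also \citet[Chapters~7 and~8]{anthony1999neural}. The enumeration
of branches in Lemma~\ref{lem:poly} is the idea of Goldberg and Jerrum, and
their theorem, applied directly to a KAN, would also give the exponent
$d/(2n)$. Here continuity lets us ignore all intermediate tests and keep only
the output polynomials.

The inequality in Lemma~\ref{lem:regions} is a weak form of classical bounds
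\citep{milnor1964betti,warren1968lower}. The usual proofs make critical points
nondegenerate by Sard's theorem and then count them by B\'ezout's theorem. Our
proof combines two known ideas so that neither theorem is needed. One is to
place a critical point in each region by multiplying the polynomial by a
decaying weight, as in \citet{cummings2024smooth} and
\citet{breiding2024arrangements}. The other is to count dimensions of
polynomial spaces, as \citet{ronyai2001zero} do for zero patterns and
\citet{wooley1996note} does for a B\'ezout-type bound. We connect the two by
moving the center of the weight over a grid.

\section{Preliminaries}

We use the setting of \citet{ni2026kan}. For integers $d,n\ge1$, the target
class is
\[
F_{d,n}:=\bigl\{f\in C^n([0,1]^d):
\|D^{\alpha}f\|_\infty\le1\text{ for all }|\alpha|\le n\bigr\},
\]
where $\|\cdot\|_\infty$ is the supremum norm. We write $[K]:=\{1,\dots,K\}$
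and $(t)_+:=\max\{t,0\}$. The degree of a polynomial is its total degree.

\subsection{Spline-KANs}

\paragraph{Spline edges.}
Fix integers $k,G\ge1$ and put $H:=G+k$ and $q:=G+2k+1$. A $(k,G)$-spline edge
$\phi$ is a real linear combination of the $H$ B-splines of degree $k$ on knots
$\tau_1<\dots<\tau_q$. Like the B-splines themselves
\citep{deboor1978practical}, $\phi$ belongs to $C^{k-1}(\R)$, vanishes outside
$[\tau_1,\tau_q]$, and is a polynomial of degree at most $k$ between
consecutive knots.

\begin{definition}[Standard spline-KAN]
An \emph{architecture} consists of $k$, $G$, and positive integers
$d_0=d,d_1,\dots,d_L=1$, where $L\ge1$. A \emph{network} of this architecture
maps $x=x^{(0)}$ to $g(x)=x^{(L)}$ through
\[
x^{(\ell+1)}_j=\sum_{i=1}^{d_\ell}\phi^{(\ell)}_{j,i}\bigl(x^{(\ell)}_i\bigr),
\qquad j\in[d_{\ell+1}],\quad 0\le\ell<L,
\]
with $(k,G)$-spline edges $\phi^{(\ell)}_{j,i}$. The architecture
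\emph{$\epsilon$-approximates} $F_{d,n}$ if every $f\in F_{d,n}$ satisfies
$\|f-g\|_\infty\le\epsilon$ on $[0,1]^d$ for one of its networks $g$.
\end{definition}

The depth is $L$, the width is $w:=\max_\ell d_\ell$, and the number of edges
is $E:=\sum_{\ell<L}d_\ell d_{\ell+1}$. The number of spline coefficients is
\begin{equation}
\label{eq:P}
P=P_{\mathrm{KAN}}:=HE,\qquad\text{so}\qquad 1\le P\le Lw^2H.
\end{equation}

\paragraph{Model scope.}
Coefficients and knots may be arbitrarily large. Both may vary from edge to
edge and may depend on the target $f$.

\subsection{Edges as sums of truncated powers}

The two polynomial pieces of an edge $\phi$ that meet at $\tau_r$ have the same
derivatives of orders $0,\dots,k-1$ there. Their difference is therefore
$\beta_r(t-\tau_r)^k$ for some real $\beta_r$. Starting from the zero piece on
the left and adding these differences gives the classical identity
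\begin{equation}
\label{eq:edge}
\phi(t)=\sum_{r=1}^{q}\beta_r\,(t-\tau_r)_+^k\qquad(t\in\R).
\end{equation}
An expansion of this kind is also the starting point of the MLP conversion in
\citet{ni2026kan}.

\section{A Direct Proof of Worst-Case CoD}

We proceed in three steps. Lemma~\ref{lem:poly} attaches a polynomial to each
input, Lemma~\ref{lem:regions} counts the regions that a polynomial separates,
and Theorem~\ref{thm:cod} compares this count with the number of labelings of a
set of test points.

\subsection{One polynomial for each input}

\begin{lemma}[Level sets in parameter space]
\label{lem:poly}
Fix an architecture with $P$ coefficients. Its networks all belong to a family
of functions $(g_\theta)_{\theta\in\R^W}$, with $8\le W\le4P$, such that the
following hold for every input $x$.
\begin{enumerate}
\item[(a)] The map $\theta\mapsto g_\theta(x)$ is continuous.
\item[(b)] For every $y\ne0$ there is a nonzero polynomial $Q_{x,y}$ on $\R^W$,
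of degree at most $2^W$, that vanishes on $\{\theta:g_\theta(x)=y\}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof sketch.}
Let $\theta$ list the numbers $\beta_r,\tau_r$ of all edges. Switching each
term of \eqref{eq:edge} on or off makes the output a polynomial in $\theta$.
Subtract $y$ and multiply over all settings of the switches.
Appendix~\ref{app:poly} has the full proof.

\subsection{Counting regions by interpolation}

\begin{lemma}[Region count]
\label{lem:regions}
Let $W,\Delta\ge1$ be integers and let $Q$ be a nonzero polynomial on $\R^W$ of
degree at most $\Delta$. If $U_1,\dots,U_K\subseteq\R^W$ are pairwise disjoint
nonempty open sets and $Q$ vanishes on their boundaries, then
$K\le(4W\Delta)^W$.
\end{lemma}

\noindent\emph{Proof sketch.}
Maximizing $Q(\theta)^2e^{-\|\theta-v\|_2^2}$ shows that the rational map
$\theta\mapsto\theta-\nabla Q(\theta)/Q(\theta)$ takes every value $v$ in every
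$U_j$. Letting $v$ run over $[K]^W$ yields $K^{W+1}$ points. They have Lagrange
polynomials of degree less than $4W\Delta K$, and a dimension count finishes
the argument. Appendix~\ref{app:regions} has the full proof.

\subsection{Spline-KANs need exponentially many coefficients}

\begin{theorem}[CoD for standard spline-KANs]
\label{thm:cod}
For every $n\ge1$ there is $\epsilon_0=\epsilon_0(n)>0$ with the following
property. Let $d,k,G\ge1$ and $\epsilon>0$. Every standard spline-KAN
architecture that $\epsilon$-approximates $F_{d,n}$ satisfies
\begin{equation}
\label{eq:main}
P\ge\frac17\Bigl(\frac{\epsilon_0}{\epsilon}\Bigr)^{d/(2n)}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] At any depth,
\[
Lw^4H^2\ge\frac17\Bigl(\frac{\epsilon_0}{\epsilon}\Bigr)^{d/(2n)},
\qquad
P\ge\frac1{\sqrt7}\Bigl(\frac{\epsilon_0}{\epsilon}\Bigr)^{d/(4n)}.
\]
\item[(b)] If $\epsilon<\frac12$ and $L\le c_1\ln^p(1/\epsilon)$, where
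$p\ge0$ and $c_1>0$, then
\[
Lw^4H^2\ge c_2\,\epsilon^{-d/n}\ln^{-2p-1}(1/\epsilon),
\qquad
P\ge c_3\,\epsilon^{-d/(2n)}\ln^{-p-\frac12}(1/\epsilon),
\]
with $c_2=\epsilon_0^{d/n}(\ln2)^{p+1}/(49c_1)$ and
$c_3=\epsilon_0^{d/(2n)}(\ln2)^{p+\frac12}/7$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
Smooth bumps force the networks to realize every labeling of at least
$(\epsilon_0/\epsilon)^{d/n}$ points. The labelings of any $M$ of these points
define $2^M$ disjoint open sets of parameters. The two lemmas give
$2^M\le(4WM2^W)^W$, which fails at $M=3W^2$. This proves \eqref{eq:main}, and
(a) and (b) then follow from \eqref{eq:P}. Appendix~\ref{app:cod} has the full
proof.

\begin{remark}[Comparison with the original statement]
Part~(a) is the dimension-uniform assertion of \citet[Theorem~1]{ni2026kan}.
Since it holds for every $\epsilon>0$, it also gives their part~(a), with
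$c=\epsilon_0^{d/(2n)}/7$ and $c'=\sqrt c$. Part~(b) is their part~(b). The
exponent in \eqref{eq:main} matches the upper rate $O(P^{-2n/d})$ of
\citet{wang2024expressiveness}.
\end{remark}

\section{Conclusion}

The worst-case CoD of spline-KANs follows from two properties of the output as
a function of the parameters: it is continuous, and it selects among
exponentially many polynomials of at most exponential degree. One interpolation
argument turns these properties into a lower bound that covers all depths at
once.

\textbf{Limitations.}
As in \citet{ni2026kan}, the edges are pure splines. A SiLU base branch is not
piecewise polynomial, so Lemma~\ref{lem:poly} does not apply to it. We do not
claim that the bounds are sharp when the depth is restricted.

\appendix
\section{Complete Proofs}

\subsection{Proof of the level-set lemma}
\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
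Write every edge in the form \eqref{eq:edge}. The network then has $T:=qE$
terms $\beta(t-\tau)_+^k$. Let $\theta\in\R^W$, with $W:=2T$, list their pairs
$(\beta,\tau)$, now allowed to take any real values, and let $g_\theta$ be the
resulting function. Since $4\le q\le2H$, we have $8\le W\le4P$. Part~(a) holds
because $(\cdot)_+^k$ is continuous.

Fix $x$. For $s\in\{0,1\}^T$, replace the $m$th term $\beta(t-\tau)_+^k$ by
$s_m\beta(t-\tau)^k$, for every $m\in[T]$. All node values become polynomials
in $\theta$; call the output $h_s(\theta)$. If the nodes of one layer have
degree at most $D$, where $D\ge1$, then those of the next have degree at most
$kD+1\le2^kD$. Hence $\deg h_s\le2^{kL}\le2^T$. Set
\[
Q_{x,y}(\theta):=\prod_{s\in\{0,1\}^T}\bigl(h_s(\theta)-y\bigr).
\]
Its degree is at most $2^T\cdot2^T=2^W$. It is nonzero at $\theta=0$, because
every $h_s(0)=0$ and $y\ne0$. Finally, given $\theta$, let $s$ record which
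terms have $t-\tau>0$ in the evaluation of $g_\theta(x)$. For this $s$ the
replacement changes no node value, so $h_s(\theta)=g_\theta(x)$. Thus
$g_\theta(x)=y$ implies $Q_{x,y}(\theta)=0$.
\end{proof}

\subsection{Proof of the region count}
\label{app:regions}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
Let $v\in[K]^W$ and $j\in[K]$. The function $Q(\theta)^2e^{-\|\theta-v\|_2^2}$
tends to zero at infinity and vanishes on the boundary of $U_j$. It is positive
somewhere in $U_j$, since a nonzero polynomial cannot vanish on a nonempty open
set. It therefore attains a positive maximum over $\overline{U_j}$ at some
point $z_{v,j}\in U_j$. There $Q\ne0$, and the vanishing of the gradient reads
\begin{equation}
\label{eq:critical}
\theta_iQ-\partial_iQ=v_iQ\qquad\text{at }\theta=z_{v,j},\quad i\in[W].
\end{equation}
Define the polynomials
\[
u_{v,j}(\theta):=
\Biggl[\,\prod_{i=1}^{W}\ \prod_{a\in[K]\setminus\{v_i\}}
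\bigl(\theta_iQ-\partial_iQ-aQ\bigr)\Biggr]
\Biggl[\,\prod_{m\in[K]\setminus\{j\}}\|\theta-z_{v,m}\|_2^2\Biggr].
\]
Evaluate $u_{v,j}$ at $z_{v',j'}$. By \eqref{eq:critical}, the factors in the
first bracket equal $(v'_i-a)Q(z_{v',j'})$, so this bracket is nonzero exactly
when $v'=v$. In that case the second bracket is nonzero exactly when $j'=j$,
because the sets $U_m$ are disjoint. So $u_{v,j}(z_{v',j'})\ne0$ if and only if
$(v',j')=(v,j)$, and the $K^{W+1}$ polynomials $u_{v,j}$ are linearly
independent.

Their degrees are at most $(K-1)\bigl(W(\Delta+1)+2\bigr)<4W\Delta K$. They thus
lie in the span of the $(4W\Delta K)^W$ monomials whose exponents are all less
than $4W\Delta K$. Hence $K^{W+1}\le(4W\Delta K)^W$, that is,
$K\le(4W\Delta)^W$.
\end{proof}

\subsection{Proof of the CoD theorem}
\label{app:cod}

\begin{proof}[Proof of Theorem~\ref{thm:cod}]
\emph{Bumps.}
Fix a smooth $\psi:\R\to[0,1]$ supported in $(0,1)$ with $\psi(\frac12)=1$. Put
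\[
A:=\max_{0\le r\le n}\|\psi^{(r)}\|_\infty\ge1,
\qquad
\epsilon_0:=\tfrac13(2A)^{-n}.
\]
If $\epsilon>\epsilon_0$, then \eqref{eq:main} follows from $P\ge1$. Otherwise
let
$N:=\lceil(\epsilon_0/\epsilon)^{1/n}\rceil\le2(\epsilon_0/\epsilon)^{1/n}$.
Split $[0,1]^d$ into $N^d$ equal cubes. To the cube with center $x$ assign
\[
b_x(\xi):=3\epsilon\prod_{i=1}^d\psi\bigl(N(\xi_i-x_i)+\tfrac12\bigr).
\]
This function is supported in the interior of that cube, and
$b_x(x)=3\epsilon$. Since $\|\psi^{(r)}\|_\infty\le A^r$ for $0\le r\le n$, we
have $\|D^\alpha b_x\|_\infty\le3\epsilon(AN)^n\le1$ for $|\alpha|\le n$. The
supports are disjoint, so $\sum_{x\in S}b_x\in F_{d,n}$ for every set $S$ of
centers. A network within $\epsilon$ of this sum is at least $2\epsilon$ on $S$
and at most $\epsilon$ at the other centers.

\emph{Counting.}
Take $W$ and $g_\theta$ from Lemma~\ref{lem:poly}, and put $y:=3\epsilon/2$.
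Suppose that $N^d\ge M:=3W^2$, and choose a set $X$ of $M$ centers. For
$S\subseteq X$ let
\[
U_S:=\bigl\{\theta\in\R^W:\ g_\theta(x)>y\text{ for }x\in S,\quad
g_\theta(x)<y\text{ for }x\in X\setminus S\bigr\}.
\]
These $2^M$ sets are pairwise disjoint, open by continuity, and nonempty by the
previous paragraph. At a boundary point of $U_S$ the defining inequalities all
hold weakly but not all strictly, so $g_\theta(x)=y$ for some $x\in X$. Hence
the nonzero polynomial $\prod_{x\in X}Q_{x,y}$, of degree at most $M2^W$,
vanishes on the boundary of every $U_S$. Lemma~\ref{lem:regions} gives
\[
2^{3W^2}\le\bigl(12W^32^W\bigr)^W,
\qquad\text{that is,}\qquad 4^W\le12W^3,
\]
which is false for $W\ge8$. Therefore
\[
(\epsilon_0/\epsilon)^{d/n}\le N^d<3W^2\le48P^2,
\]
and \eqref{eq:main} follows.

\emph{Parts (a) and (b).}
By \eqref{eq:P}, $Lw^4H^2\ge P\ge\sqrt P$, so \eqref{eq:main} gives~(a). For
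(b), put $\lambda:=\ln(1/\epsilon)>\ln2$. By \eqref{eq:P} and \eqref{eq:main},
\[
Lw^4H^2\ge\frac{P^2}{L}\ge\frac{(\epsilon_0/\epsilon)^{d/n}}{49\,c_1\lambda^{p}}.
\]
Multiplying the right-hand side by $((\ln2)/\lambda)^{p+1}\le1$ gives the first
bound in~(b). Multiplying the right-hand side of \eqref{eq:main} by
$((\ln2)/\lambda)^{p+\frac12}\le1$ gives the second.
\end{proof}

\end{document}
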